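\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{problem}{\bf Problem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{remark}{\bf Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gives}{\rightsquigarrow}
\DeclareMathOperator{\ar}{ar}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\Large Attack-Resilient Consensus-Based Nash Equilibrium Seeking Near
Potential Games: An Exponentially Small Worst-Case Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
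\maketitle

\begin{abstract}
This paper determines how far from a potential game the standard
consensus-based Nash equilibrium (NE) seeking algorithm is guaranteed to
withstand Denial-of-Service (DoS) attacks on a strongly connected digraph. The
pseudo-gradient is the gradient of a smooth, strongly convex potential plus a
$\delta$-Lipschitz perturbation. Each link may be jammed at any frequency and
for any fraction of time below one. For every fixed condition number $\chi>1$
of the potential, the largest $\delta$ that guarantees convergence for $N$
players and all gains is $e^{-\Theta(N)}$. Below an explicit bound of order
$(1+\chi)^{-N/2}$, the NE is reached exponentially. Conversely, for large $N$
there is a quadratic game with scalar actions and exponentially small $\delta$
in which jamming one receiver at a time, each for at most a fraction $2/N$ of
the time, causes divergence for all sufficiently large gains. Two worst-case
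results follow for exact potential games with fixed $\chi>1$. Attacks amplify
gradient errors by a factor $e^{\Theta(N)}$, and best-response (Gauss--Seidel)
iteration in a free order needs $e^{\Theta(N)}$ rounds, where every player
updates at least once per round. The negative results are asymptotic, with
very small constants in the exponents.
\end{abstract}

\section{Introduction}

Distributed Nash equilibrium (NE) seeking coordinates self-interested devices,
such as flexible loads or mobile sensors, that can talk only to their
neighbors. In a standard scheme, each player keeps an estimate of the whole
action profile, averages it with the estimates it receives, and moves its own
action against its own gradient. An adversary who jams links can therefore
decide whose gradient drives the common estimate at each moment.

\textit{Literature review:} consensus-based algorithms for fixed graphs are
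developed in \cite{YeHu,Gadjov}. Linear convergence over time-varying
balanced graphs is proved in \cite{Bianchi}, and intermittent communication is
treated in \cite{Zhai}. Feng and Hu \cite{FengHu} study the dynamics of
\cite{Gadjov} under Denial-of-Service (DoS) attacks, which can destroy both
connectivity and balance. They prove exponential convergence in strongly
monotone games when the attack frequency and duration, in the sense of
\cite{DePersis}, are small enough. Guarantees for arbitrary asynchronous
schedules usually rest on diagonal dominance \cite{Chazan,Wang} or on a
potential \cite{Monderer}. For finite games, Candogan et al.\ \cite{Candogan}
bound the effect of a deviation from a potential on best-response dynamics,
with a factor equal to the number of action profiles.

In a strongly convex quadratic potential game, best responses are
Gauss--Seidel steps, that is, orthogonal projections in the energy norm. They
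converge in any order that repeats every index \cite{Ostrowski}. In cyclic
order, at a fixed condition number, $O(\log^2N)$ sweeps halve the error
\cite{Oswald,OswaldZhou}. For free orders, Meshulam \cite{Meshulam} proves that
projections onto finitely many affine subspaces have bounded orbits, and
Kirchheim et al.\ \cite{Kirchheim} bound the displacement by the energy lost.
The divergent products of projections in \cite{Kopecka} use infinite dimension
and arbitrarily small angles, which a bounded condition number excludes.

Our starting point is that both quadratic examples in \cite{FengHu}, a Cournot
market and an energy consumption game, are potential games. As shown below,
such games need no limit on the attack frequency and tolerate every duration
ratio below one. However, a potential requires exactly symmetric cross
effects, and models are not exact. \textit{The objective of this work is to
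find how much asymmetry this resilience survives.}

The contributions are as follows. Let the potential be $\eps$-strongly convex
with condition number $\chi$, and let the rest of the pseudo-gradient be
$\delta$-Lipschitz. Firstly, if $\delta\le\eps(1+\chi)^{-N/2}/15$, the
algorithm converges exponentially on every strongly connected digraph, for
every gain, whenever each link has a duration ratio below one
(Theorem~\ref{T1}). Costs may be non-quadratic and actions may be vectors.
Secondly, and this is the main result, the exponential dependence on $N$ is
necessary for every $\chi>1$. For large $N$, a quadratic game with scalar
actions and $\delta\le\eps e^{-c(\chi)N}$ is destabilized at all large gains by
a single roaming jammer (Theorem~\ref{T2}). Hence no polynomial margin exists,
even at $\chi=1.01$. Thirdly, for exact potential games with fixed $\chi>1$,
the worst-case amplification of gradient errors and the worst-case number of
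best-response rounds are both $e^{\Theta(N)}$ (Corollary~\ref{C1} and
Theorem~\ref{T3}). We know of no earlier exponential lower bound for these
quantities at a bounded condition number.

Section II collects preliminaries and Section III states the problem.
Section IV proves convergence inside the margin. Section V constructs the
games that limit it, and Section VI concludes.

\section{Preliminaries}

\subsection{Notation}
The player set is $\cV=\{1,\dots,N\}$, and $x\in\mathbb{R}^n$ has blocks
$x_i\in\mathbb{R}^{n_i}$. For $\cI\subseteq\cV$, the matrix $\cR_\cI$ selects
the blocks in $\cI$, and $E_\cI=\cR_\cI^T\cR_\cI$. For $\cI=\{i\}$ we write
$\cR_i$ and $E_i$, and $\nabla_i=\cR_i\nabla$. The symbols $\|\cdot\|$,
$\rho(\cdot)$, $\otimes$ and $\succeq$ denote the Euclidean or spectral norm,
the spectral radius, the Kronecker product and the semidefinite order.

\subsection{Convex Analysis}
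Let $f:\mathbb{R}^n\to\mathbb{R}$ be $\eps$-strongly convex with an
$\iota$-Lipschitz gradient. Its partial minima are
\[
f_\cI(x)=\min\{f(y):\ y_j=x_j \text{ for all } j\notin\cI\}.
\]

\begin{lemma}\label{L1}
The function $f_\cI$ is convex and continuously differentiable,
$\nabla_if_\cI=0$ for $i\in\cI$, and
\begin{align}
\|\nabla f(x)-\nabla f_\cI(x)\|^2&\le2\iota\,(f(x)-f_\cI(x)),\label{ca}\\
\|\nabla_if_\cI(x)\|^2&\ge2\eps\,(f_\cI(x)-f_{\cI\cup\{i\}}(x)).\label{cb}
\end{align}
\end{lemma}

\begin{IEEEproof}
Partial minimization preserves convexity. Let $y$ be the minimizer that
defines $f_\cI(x)$. We have $f_\cI(x+\xi)\le f(y+\xi)$ with equality at
$\xi=0$. Hence the convex function $f_\cI$ is differentiable, and so
continuously differentiable, with $\nabla f_\cI(x)=\nabla f(y)$. This vector
vanishes on $\cI$, so it is orthogonal to $x-y$. Thus (\ref{ca}) is the
standard inequality
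$\|\nabla f(x)-\nabla f(y)\|^2\le2\iota(f(x)-f(y)-\nabla f(y)^T(x-y))$.
Strong convexity at $y$ in the blocks $\cI\cup\{i\}$ gives (\ref{cb}).
\end{IEEEproof}

\subsection{Graph Theory}
The communication digraph has weights $a_{ij}>0$ if player $i$ receives from
player $j\ne i$, and $a_{ij}=0$ otherwise. Its Laplacian has off-diagonal
entries $-a_{ij}$ and zero row sums.

\begin{assumption}\label{A1}
The digraph is strongly connected.
\end{assumption}

For any Laplacian $\cL$ and $s\ge0$, the matrix $e^{-s\cL}$ is stochastic. If
some node reaches all the others, then $e^{-s\cL}\to1_N\pi^T$ as $s\to\infty$
for a probability vector $\pi$. The next lemma is the usual two-time-scale
limit.

\begin{lemma}\label{L2}
For such an $\cL$, let $n_i=1$, $A\in\mathbb{R}^{N\times N}$ and
$\mathbf{A}=\diag\{E_1A,\dots,E_NA\}$. For every $\tau>0$,
\[
\lim_{\kappa\to\infty}e^{-\tau(\mathbf{A}+\kappa\cL\otimes I_N)}
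=(1_N\pi^T)\otimes e^{-\tau\diag(\pi)A}.
\]
\end{lemma}

\begin{IEEEproof}
Expand the left side in powers of $\mathbf{A}$ by repeated variation of
constants. The factors $e^{-\kappa s\cL}\otimes I_N$ are nonexpansive in the
block-maximum norm, so the $k$th term is bounded by $(\tau\|A\|)^k/k!$. For
$s>0$ they tend to $\mathbf{P}=(1_N\pi^T)\otimes I_N$. By dominated
convergence, the limit is $e^{-\tau\mathbf{PAP}}\mathbf{P}$. Finally,
$\mathbf{PAP}=(1_N\pi^T)\otimes\diag(\pi)A$.
\end{IEEEproof}

\section{Problem Formulation}

\subsection{Near-Potential Game over Networks}
Player $i$ chooses $x_i$ to minimize a differentiable cost $J_i(x)$. The
pseudo-gradient is $F=\mathrm{col}(\nabla_1J_1,\dots,\nabla_NJ_N)$.

\begin{definition}\textit{(Nash equilibrium)}
A profile $x^*$ is an NE if each $x_i^*$ minimizes $J_i(\cdot,x^*_{-i})$.
\end{definition}

\begin{assumption}\label{A2}
$F=\nabla f+G$, where $f$ is $\eps$-strongly convex, $\nabla f$ is
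$\iota$-Lipschitz, and $G$ is $\delta$-Lipschitz with $\delta<\eps$.
\end{assumption}

We call $\chi=\iota/\eps$ the condition number. The case $\delta=0$ is an
exact potential game. Since $F$ is strongly monotone, its unique zero is the
unique NE. By translating $x$ and moving a constant from $G$ to $\nabla f$, we
may assume
\[
x^*=0,\qquad f(0)=0,\qquad \nabla f(0)=G(0)=0.
\]
Player $i$ holds an estimate $\bx^i\in\mathbb{R}^n$, whose $i$th block is its
action, and runs the algorithm of \cite{Gadjov,FengHu}:
\begin{equation}\label{alg}
\dot\bx^i=-\cR_i^T\nabla_iJ_i(\bx^i)+\sum_{j=1}^Nw_{ij}(t)(\bx^j-\bx^i).
\end{equation}
We write $\bx=\mathrm{col}(\bx^1,\dots,\bx^N)$ and $h(t)=\max_if(\bx^i(t))$.

\subsection{DoS Attack Model}
An attack assigns to each link a measurable set $\Xi^{ij}$ of jammed times.
The weights are measurable. They are zero on absent or jammed links and lie in
a fixed interval $[\underline w,\overline w]\subset(0,\infty)$ otherwise. This
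allows a change of gain during attacks, as in \cite{FengHu}. The
\textit{constant-gain} algorithm uses $w_{ij}=\kappa a_{ij}$ on all unjammed
links.

\begin{definition}\label{Dd}\textit{(Attack Duration)}
An attack has duration ratio $1/T_a$ on each link if there is $T_0\ge0$ such
that $|\Xi^{ij}\cap[t,t+T]|\le T_0+T/T_a$ for all links and all $t,T\ge0$.
\end{definition}

\begin{definition}\textit{(Attack Frequency)}
An attack has frequency $1/T_f$ if there is $N_0\ge0$ such that the set of
jammed links changes at most $N_0+T/T_f$ times in any interval of length $T$.
\end{definition}

\begin{remark}
The duration bound in \cite{FengHu} is placed on the union of the sets
$\Xi^{ij}$, so it implies the bound in Definition~\ref{Dd}.
\end{remark}

\subsection{Main Objective}
\begin{problem}\label{P1}\textbf{(Resilience Margin)}
Fix $\eps<\iota$. Let $\delta_N^*$ be the supremum of those $\delta$ for which
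(\ref{alg}) converges to the NE in every $N$-player game and digraph
satisfying Assumptions~\ref{A1} and \ref{A2}, for all initial states, all
gains, and all attacks with $T_a>1$. Determine how $\delta_N^*$ depends on $N$.
\end{problem}

\subsection{Motivating Example}
The Cournot game in \cite{FengHu} has the Jacobian $I_N+1_N1_N^T$. The energy
consumption game there has a positive diagonal matrix plus a positive multiple
of $1_N1_N^T$. Both satisfy Assumption~\ref{A2} with $\delta=0$. Slightly
unequal cross-price effects give a small $\delta>0$.

At a player that attains $h(t)$, convexity shows that the consensus term
cannot increase $f$. Hence, almost everywhere,
\begin{equation}\label{grow}
\dot h\le-\|\nabla_if(\bx^i)\|^2+\delta\|\bx^i\|\,\|\nabla_if(\bx^i)\|
\le\frac{\delta^2}{2\eps}\,h.
\end{equation}
For $\delta=0$, no attack increases $h$. For $\delta>0$, the attacker may
favor players whose partial gradients are nearly zero. The question is how far
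such players can move the state while dissipating almost no potential.

\section{Attack-Resilient NE Seeking Near Potential Games}

\subsection{Lyapunov Function Design}
The function $f$ may increase when a player near its best response moves. We
remove such players by partial minimization, at a price that grows
geometrically with their number. Set
\begin{gather*}
\eta=\tfrac15(1+\chi)^{-N/2},\quad b_0=0,\quad
b_{k+1}=\sqrt{1+\chi}\,b_k+\eta,\\
V(x)=\max_{\cI\subseteq\cV}\{f_\cI(x)+b_{|\cI|}^2\}.
\end{gather*}
Since $b_N\le1/(5(\sqrt2-1))<1/2$, we have $f\le V\le f+1/4$.

\begin{proposition}\label{Pr1}
There are $\nu,C>0$, depending only on $\eps,\iota,N$, with the following
property. If $V(x)\le\ell\le2$, $i\notin\cI$ and $\|d\|\le\eta\sqrt{\eps/2}$,
then
\begin{equation}\label{key}
\nabla_if_\cI(x)^T(\nabla_if(x)+d)\ge\nu-Cs,
\end{equation}
where $s=\ell-f_\cI(x)-b_{|\cI|}^2\ge0$.
\end{proposition}

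\begin{IEEEproof}
Let $k=|\cI|$. Applying $V(x)\le\ell$ to the sets $\emptyset$ and
$\cI\cup\{i\}$ gives $f-f_\cI\le b_k^2+s$ and
\[
f_\cI-f_{\cI\cup\{i\}}\ge b_{k+1}^2-b_k^2-s\ge(\sqrt\chi\,b_k+\eta)^2-s.
\]
Put $g=\nabla_if_\cI(x)$ and $e=\nabla_if(x)+d-g$. By Lemma~\ref{L1},
\begin{align*}
\|g\|&\ge\sqrt{2\eps}\,(\sqrt\chi\,b_k+\eta-\sqrt s),\\
\|e\|&\le\sqrt{2\eps}\,(\sqrt\chi\,b_k+\sqrt{\chi s}+\eta/2).
\end{align*}
If $(1+\sqrt\chi)\sqrt s\le\eta/4$, then
$\|g\|-\|e\|\ge\sqrt{2\eps}\,\eta/4$, and so
$g^T(g+e)\ge\nu:=\eps\eta^2/8$. Otherwise $s$ is bounded away from zero, while
$g^T(g+e)\ge-\|e\|^2/4$ is bounded below because $s\le2$. A large $C$ then
gives (\ref{key}).
\end{IEEEproof}

\subsection{Stability Analysis}
\begin{theorem}\label{T1}
Let Assumptions~\ref{A1} and \ref{A2} hold with
\begin{equation}\label{margin}
\delta\le\frac{\eps}{15}(1+\chi)^{-N/2}.
\end{equation}

(1). Under every attack, $h(t)\le\frac54h(t_0)$ for all $t\ge t_0$.

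(2). If the attack has a duration ratio $1/T_a<1$ on each link, then, whatever
its frequency, there are $\varsigma,\lambda>0$ such that
$\|\bx(t)\|^2\le\varsigma e^{-\lambda(t-t_0)}\|\bx(t_0)\|^2$ for all
$t\ge t_0$.
\end{theorem}

\begin{IEEEproof}
The case $h(t_0)=0$ is trivial. The rescaling $f\mapsto f(a\,\cdot)/a^2$,
$G\mapsto G(a\,\cdot)/a$, $\bx\mapsto\bx/a$ preserves all constants, so assume
$h(t_0)=1$.

\textbf{Step i):} we prove boundedness. Let $\ell(t)=\max_iV(\bx^i(t))$, so
that $\ell(t_0)\le5/4$, and let $d_i=\cR_iG(\bx^i)$. While $\ell\le2$,
condition (\ref{margin}) gives
$\|d_i\|\le2\delta/\sqrt\eps\le\eta\sqrt{\eps/2}$. By convexity,
\begin{align}
\tfrac{d}{dt}f_\cI(\bx^i)\le{}&-\nabla_if_\cI(\bx^i)^T(\nabla_if(\bx^i)+d_i)
\notag\\
&+\textstyle\sum_jw_{ij}\,(f_\cI(\bx^j)-f_\cI(\bx^i)).\label{der}
\end{align}
The function $\ell$ is a finite maximum of absolutely continuous functions.
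At almost every time, its derivative is the left side of (\ref{der}) for a
maximizing pair $(i,\cI)$. For that pair the sum is nonpositive. The first
term is zero if $i\in\cI$, and negative by (\ref{key}) with $s=0$ otherwise.
Thus $\ell$ is nonincreasing, which proves (1).

\textbf{Step ii):} we prove a uniform decrease. Fix $t_1\ge t_0$ and
$\cI\ne\cV$. For $t\ge t_1$, set
$s_i(t)=\ell(t_1)-f_\cI(\bx^i(t))-b_{|\cI|}^2\ge0$ and
$\hat s_i=e^{D(t-t_1)}s_i$, where $D=C+N\overline w$. By (\ref{key}) and
(\ref{der}),
\[
\tfrac{d}{dt}\hat s_i\ge\textstyle\sum_jw_{ij}\hat s_j
+\nu\,\mathbf{1}_{\{i\notin\cI\}}\ge0.
\]
Let $T=(T_0+1)/(1-1/T_a)\ge1$. Every link is unjammed for at least one time
unit in each interval of length $T$. Some player $i\notin\cI$ exists, and it
has $\hat s_i(t_1+T)\ge\nu$. In each further interval of length $T$, a lower
bound passes along a link with a factor $w_0=\min\{1,\underline w\}$. By
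Assumption~\ref{A1}, every $j$ satisfies
$s_j(t_1+NT)\ge\Delta:=\nu w_0^{N-1}e^{-DNT}$. The set $\cI=\cV$ contributes
only the constant $b_N^2$ to $V$. Therefore
\[
\ell(t_1+NT)\le\max\{1/4,\ \ell(t_1)-\Delta\}.
\]

\textbf{Step iii):} after the time $NT\lceil1/\Delta\rceil$, we have
$h\le\ell\le1/4$. Thus $h$ falls by a factor of at least four in a time that
does not depend on $t_0$ or on the state. Part (1) and the bounds
$\eps\|x\|^2\le2f(x)\le\iota\|x\|^2$ now give (2).
\end{IEEEproof}

\begin{remark}
For the two quadratic games of \cite{FengHu}, the conditions on the gain, the
frequency and the duration can all be replaced by $T_a>1$.
\end{remark}

\section{Limits of Attack Resilience}

\subsection{Design of Best-Response Cycles}
We first prescribe periodic paths for the actions $x_i$ and the marginal costs
$r_i$, and then recover a game from Gram matrix inequalities. This reversal
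comes from performance estimation; see \cite{Bousselmi} for linear operators.
The new ingredient is a stage with a fixed number of players that halves our
bound on the asymmetry and can be repeated indefinitely.

Fix $0<\theta\le1/8$, and put $\gamma=\theta^2/4$ and
$\alpha=\log_2(1+\gamma^2)>0$. A \textit{$p$-signal} is a continuous,
$1$-periodic real function that is affine on each cell $[k/p,(k+1)/p]$. Cells
and nodes are indexed by $k$ modulo $p$. For signals $x$ and $y$, define the
kernels
\begin{align*}
[x](s,t)&=\dot x(s)\dot x(t),\\
(x\wedge y)(s,t)&=\dot x(s)\dot y(t)-\dot y(s)\dot x(t).
\end{align*}
These are constant on products of cells, so we treat them as $p\times p$
matrices. They do not change when constants are added to the signals, and
refining the grid preserves $\succeq$. The linear functional
$\ar(W)=\frac12\iint_{0<t<s<1}W(s,t)\,ds\,dt$ satisfies
\begin{equation}\label{area}
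\ar(x\wedge y)=\textstyle\int_0^1y\,\dot x\,dt.
\end{equation}

\begin{definition}\textit{(Circuit)}
A $p$-circuit is a finite list of pairs $(x_i,r_i)$ of $p$-signals. Its
\textit{surplus} and \textit{twist} are
\[
Q=\sum_i\big(\theta^2[x_i]-[x_i-r_i]\big),\qquad W=\sum_ix_i\wedge r_i.
\]
It is \textit{admissible} if, for every $i$, $r_i\dot x_i\le0$ and $r_i$
vanishes at the right end of each cell on which $x_i$ is not constant. It is
\textit{lossless} if, for every $i$ and on each cell, $x_i$ is constant or
$r_i$ is identically zero.
\end{definition}

In an admissible circuit, every player who moves ends the move at a best
response. Four facts follow from the definition.
\begin{enumerate}
\item Joining two lists adds their surpluses and their twists.
\item Multiplying all signals by $\sqrt a$ multiplies $Q$ and $W$ by $a$.
\item A lossless $p$-circuit is a lossless, hence admissible, $p'$-circuit for
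every multiple $p'$ of $p$.
\item For an integer $M\ge1$, the speed-up $t\mapsto Mt$ turns an admissible
$p$-circuit into an admissible $Mp$-circuit. It sends a kernel $K$ to
$K^{(M)}(s,t)=M^2K(Ms,Mt)$ and preserves $\succeq$.
\end{enumerate}

Let $u$ be the $4$-signal with node values $-1,0,1,0$, and let
$v(t)=u(t-1/4)$. Then $v=|u|-1$ on $[0,1/2]$. Put
\[
U=[u]+[v],\qquad Z=u\wedge v,\qquad\text{so that }\ar(Z)=-2.
\]
A \textit{$\zeta$-cycle} is an admissible $p$-circuit, with $p$ divisible by
four, such that $Q\succeq U$ and $W=\zeta Z$, where $\zeta>0$.

\begin{lemma}\label{L3}
For a $\zeta$-cycle with $m$ pairs, there are $A\in\mathbb{R}^{m\times m}$ and
$b\in\mathbb{R}^m$ such that $r(t)=Ax(t)+b$ for all $t$, and
\[
\|A-I_m\|\le2\theta,\qquad\|A-A^T\|\le\theta^2\zeta.
\]
If $r=Ax+b$ is required only on $[0,1/4]$, then $A$ can be chosen symmetric.
\end{lemma}

\begin{IEEEproof}
Let the rows of $X,R\in\mathbb{R}^{m\times p}$ list the slopes of the $x_i$ and
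$r_i$, and let $Y=X-R$. Then $\theta^2X^TX-Y^TY\succeq U\succeq0$. Hence
$Xa\mapsto Ya$ is a well-defined map of norm at most $\theta$ on the range of
$X$. Let $P$ be the orthogonal projector onto that range, and extend the map
to a matrix $K=KP$. Set
\[
A=I_m-K-K^T(I_m-P).
\]
Then $AX=R$, so $r-Ax$ is constant, and $\|A-I_m\|\le2\theta$. Moreover,
$A-A^T=P(K^T-K)P$ and $X^T(A-A^T)X=W$. By the Cauchy--Schwarz inequality,
\[
|a^TWa'|\le\zeta\sqrt{a^TUa}\sqrt{a'^TUa'}\le\zeta\theta^2\|Xa\|\|Xa'\|.
\]
This bounds $A-A^T$. For the last claim, keep only the columns that belong to
$[0,1/4]$. There $\dot v=-\dot u$, so the corresponding block of $W$ is zero,
and the same construction gives $A=A^T$.
\end{IEEEproof}

It remains to make $\zeta$ small with few pairs. Let $M\ge2$ be a power of two
and let $p=4M$. Write $Q_1\gives Q_2$ if some lossless $p$-circuit has zero
twist and surplus $\succeq Q_2-Q_1$. This relation is transitive and respects
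sums and nonnegative multiples. It holds whenever $Q_1\succeq Q_2$, by the
empty circuit.

Let $\Lambda_k$ be the $p$-signal equal to one at node $k$ and zero at all
other nodes. For a block $\cJ$ of at most $2M$ consecutive cells, let $q_\cJ$
rise by one on each cell of $\cJ$, fall by one on each cell of $\cJ+2M$, and
stay constant elsewhere. Its additive constant is fixed by
$q_\cJ(t+1/2)=-q_\cJ(t)$. Thus
\begin{equation}\label{uv}
q_{\{0,\dots,2M-1\}}=Mu,\qquad q_{\{M,\dots,3M-1\}}=Mv.
\end{equation}
Define
\[
H=\sum_{k=0}^{4M-1}[\Lambda_k],\qquad B=\sum_{j=0}^{M-1}[q_{\{2j,2j+1\}}].
\]

\begin{lemma}\label{L4}
The following relations hold:
\[
U^{(M)}\gives\gamma H,\qquad H\gives\tfrac\gamma2B,\qquad
B\gives\tfrac12M^{1+\alpha}U.
\]
\end{lemma}

\begin{IEEEproof}
Call a $p$-signal $\tilde z$ a \textit{fold} of a $p$-signal $z$ if, on each
cell, $\tilde z=z$ or $\tilde z=-z$. Put $y_\pm=(\tilde z\pm z)/2$. On each
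cell one of $y_+,y_-$ is zero. The two pairs $(y_+,y_-)$ and $(y_-,y_+)$
therefore form a lossless circuit. Its twist is zero and its surplus is
$\frac{\theta^2}2([z]+[\tilde z])-2[z]\succeq2(\gamma[\tilde z]-[z])$. After
scaling,
\begin{equation}\label{fold}
[z]\gives\gamma[\tilde z].
\end{equation}

Every signal $\sum_j\pm\Lambda_{2j}$ is a fold of $u(M\cdot)$, and every
signal $\sum_j\pm\Lambda_{2j+1}$ is a fold of $v(M\cdot)$. Averaging
(\ref{fold}) over all signs cancels the cross terms and proves the first
relation.

For $k=2j+1$ with $0\le j<M$, we have
$[\Lambda_k]+[\Lambda_{k+2M}]\succeq\frac12[\Lambda_k+\Lambda_{k+2M}]$ and
\[
\Lambda_k+\Lambda_{k+2M}=1-|q_{\{2j,2j+1\}}|.
\]
The signal $q_{\{2j,2j+1\}}$ is a fold of its absolute value. Summing
(\ref{fold}) over $j$ proves the second relation.

Next, let $\cJ$ and $\cK$ be adjacent blocks of $l\le M$ cells each, with
$\cJ$ first, and let $q=q_{\cJ\cup\cK}=q_\cJ+q_\cK$. The difference
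$q_\cJ-q_\cK$ is a tent of height $l$ on $\cJ\cup\cK$, the opposite tent half a
period later, and zero elsewhere. Consequently,
\[
|q_\cJ-q_\cK|=l-|q|.
\]
Both $q_\cJ-q_\cK$ and $q$ change sign only at nodes. Two uses of (\ref{fold})
thus give $[q_\cJ-q_\cK]\gives\gamma^2[q]$, and so
\[
[q_\cJ]+[q_\cK]=\tfrac12[q]+\tfrac12[q_\cJ-q_\cK]
\gives\tfrac{1+\gamma^2}{2}[q].
\]
Merge the blocks in $B$ pairwise, $\log_2M$ times. By (\ref{uv}), this yields
$B\gives M^{\alpha-1}[Mu]=M^{1+\alpha}[u]$. A shift by $M$ cells leaves $B$
unchanged, because $M$ is even and $q_{\cJ+2M}=-q_\cJ$. Hence
$B\gives M^{1+\alpha}[v]$ as well. Averaging proves the third relation.
\end{IEEEproof}

\begin{lemma}\label{L5}
Some lossless $4M$-circuit has twist $MZ-Z^{(M)}$.
\end{lemma}

\begin{IEEEproof}
Let $\mathcal{W}$ be the span of the kernels $\Lambda_k\wedge\Lambda_l$. It
contains $x\wedge y$ for all $4M$-signals $x,y$. The twists of lossless
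circuits form a subspace $\mathcal{W}_0$, since each $r_i$ may be multiplied
by any real number. If the nodes $k\ne l$ are not adjacent, the pair
$(\Lambda_k,\Lambda_l)$ is lossless. Hence $\mathcal{W}/\mathcal{W}_0$ is
spanned by the classes of $\omega_k=\Lambda_k\wedge\Lambda_{k+1}$. The sum
$\sum_l\Lambda_l$ is constant, so
\[
0=\Lambda_k\wedge\textstyle\sum_l\Lambda_l\equiv\omega_k-\omega_{k-1}
\pmod{\mathcal{W}_0}.
\]
The quotient therefore has dimension at most one. By (\ref{area}), $\ar$
vanishes on $\mathcal{W}_0$, whereas $\ar(Z)\ne0$. Thus $\mathcal{W}_0$ is the
null space of $\ar$ in $\mathcal{W}$. Finally, (\ref{area}) gives
$\ar(Z^{(M)})=M\ar(Z)$.
\end{IEEEproof}

Passing from fast waves to waves $M$ times slower multiplies the coefficient
of the twist by $M$, and that of the surplus by a constant times
$M^{1+\alpha}$. The next result repeats this gain.

\begin{proposition}\label{Pr2}
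There are positive integers $m_0,m_1$, depending only on $\theta$, such that
for every integer $L\ge0$ there is a $\zeta$-cycle with $\zeta\le2^{-L}$ and at
most $m_0+Lm_1$ pairs.
\end{proposition}

\begin{IEEEproof}
\textbf{Step i):} we build the repeated stage. Fix a power of two $M$ with
$\gamma^2M^\alpha\ge16$. Apply the last two relations of Lemma~\ref{L4} to one
half of $\gamma H$ to obtain
\begin{equation}\label{st}
U^{(M)}\gives\gamma H\gives\tfrac\gamma2H+2MU.
\end{equation}
Every $4M$-signal $z=\sum_kz_k\Lambda_k$ satisfies
$[z]\preceq(\sum_kz_k^2)H$. The circuit of Lemma~\ref{L5} therefore has
surplus $\succeq-C_1H$ for some $C_1\ge1$. Let $\zeta_0=\gamma/(2C_1)<1$. For
$0<\zeta\le\zeta_0$, multiply that circuit by $\sqrt\zeta$ and join it to the
circuit behind (\ref{st}). The result is a lossless $4M$-circuit with
\begin{equation}\label{stage}
Q\succeq2MU-U^{(M)},\qquad W=\zeta\,(MZ-Z^{(M)}).
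\end{equation}
Its number $m_1$ of pairs does not depend on $\zeta$.

\textbf{Step ii):} we halve $\zeta$. Take a $\zeta$-cycle with
$\zeta\le\zeta_0$ on $p$ cells and speed it up by $M$. It now has surplus
$\succeq U^{(M)}$ and twist $\zeta Z^{(M)}$. Join it to (\ref{stage}). Since
$4M$ divides $Mp$, the result is an admissible $Mp$-circuit, with
$Q\succeq2MU$ and $W=\zeta MZ$. Dividing all signals by $\sqrt{2M}$ gives a
$(\zeta/2)$-cycle with $m_1$ more pairs.

\textbf{Step iii):} we construct a first cycle with $\zeta\le\zeta_0$. The
stage and $\zeta_0$ are now fixed, and in this step $M$ denotes a new power of
two. For $0\le k<2M$, let
\[
x_k=q_{\{k\}},\qquad y_k=\tfrac12(\sigma_ku-v),\qquad r_k=x_k-y_k,
\]
where $\sigma_k=-1$ for $k<M$ and $\sigma_k=1$ otherwise. On cell $k$ we have
$y_k=(|u|-v)/2=1/2$, while $x_k$ rises from $-1/2$ to $1/2$. Thus $r_k$ rises
from $-1$ to $0$ there. On cell $k+2M$ all signs are reversed, and elsewhere
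$x_k$ is constant. So this $4M$-circuit is admissible.

By (\ref{uv}), $\sum_kx_k=Mu$ and $\sum_k\sigma_kx_k=Mv$. Hence
\[
W=-\textstyle\sum_kx_k\wedge y_k=-\tfrac M2(v\wedge u-u\wedge v)=MZ.
\]
Also $\sum_k[x_k]\succeq B/2$, and $\sum_k[y_k]=MU/2$ because
$\sum_k\sigma_k=0$. Thus $Q\succeq2\gamma B-MU/2$. Join the circuit for
$2\gamma B\gives\gamma M^{1+\alpha}U$. The twist stays $MZ$, and the surplus
becomes $\succeq M(\gamma M^\alpha-\frac12)U$. For large $M$, scaling gives a
$\zeta$-cycle with $\zeta=(\gamma M^\alpha-\frac12)^{-1}\le\zeta_0$. Let $m_0$
be its number of pairs, and apply Step ii) $L$ times.
\end{IEEEproof}

\subsection{Instability Analysis}
\begin{theorem}\label{T2}
Let $\chi=\iota/\eps>1$. There are $c>0$ and $N_1$, depending only on $\chi$,
such that for every $N\ge N_1$ some quadratic $N$-player game with scalar
actions satisfies Assumption~\ref{A2} with $\delta\le\eps e^{-cN}$ and has the
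following property. For every strongly connected digraph and every $T_f>0$,
there is a periodic attack such that:

(1). At any instant it jams the incoming links of at most one player, and it
pauses once in each period.

(2). It has duration ratio $2/N$ on each link and frequency $1/T_f$.

(3). For all sufficiently large $\kappa$, the constant-gain algorithm
(\ref{alg}) has an exponentially growing solution.
\end{theorem}

\begin{IEEEproof}
Choose $\theta\le1/8$ with $(1+2\theta)/(1-2\theta)\le\chi$. Apply
Proposition~\ref{Pr2} with $L=\lfloor(N/4-m_0)/m_1\rfloor$, and set
$c=(\ln2)/(8m_1)$. For large $N$, this gives a $\zeta$-cycle with
\begin{equation}\label{size}
m\le N/4\ \text{ pairs},\qquad4\zeta\le e^{-cN}.
\end{equation}

\textbf{Step i):} we obtain a periodic orbit. Take $A$ and $b$ from
Lemma~\ref{L3}. Delete the indices whose $x_i$ is constant, and absorb their
contribution into $b$. The remaining principal submatrix, still denoted by
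$A$, obeys the same bounds. Some index remains because $Q\succeq U\ne0$. For
an index set $\cI$, define
\[
\Pi_\cI(A)=I-\cR_\cI^T(\cR_\cI A\cR_\cI^T)^{-1}\cR_\cI A,
\]
with $\Pi_\emptyset=I$. The vector $\xi'=\Pi_\cI(A)\xi$ is the only one that
agrees with $\xi$ outside $\cI$ and satisfies $\cR_\cI A\xi'=0$.

Let $\cI_k$ be the set of indices that move on cell $k$, and let
$\xi_k=x(k/p)+A^{-1}b$. Then $A\xi_k=r(k/p)$, so admissibility gives
$\xi_{k+1}=\Pi_{\cI_k}(A)\xi_k$. This orbit is periodic and not constant.
Therefore
\[
\Phi(A)=\Pi_{\cI_{p-1}}(A)\cdots\Pi_{\cI_0}(A)
\]
has the eigenvalue one.

\textbf{Step ii):} we turn the orbit into growth. Write $A=S+\Omega$ with
$S=(A+A^T)/2$. The spectrum of $S$ lies in $[1-2\theta,1+2\theta]$, and
$\|\Omega\|\le\theta^2\zeta/2$. For complex $z$ with $|z|<2$, the Hermitian
part of $S+z\Omega$ is positive definite, so $\Phi(S+z\Omega)$ is holomorphic
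in $z$. The spectral radius of a holomorphic matrix function is subharmonic
\cite{Vesentini}. Here it is at least one at $z=1$.

At $z=0$, the factors of $\Phi$ are orthogonal projections for the norm
$\|\xi\|_S=(\xi^TS\xi)^{1/2}$. A vector whose norm is preserved by $\Phi(S)$ is
fixed by every factor. Since the sets $\cI_k$ cover all indices, it satisfies
$S\xi=0$. Hence $\rho(\Phi(S))<1$. A nonconstant subharmonic function has no
interior maximum, so $\rho(\Phi(S+z\Omega))>1$ for some $|z|<2$.

Regard the real and imaginary parts of each coordinate as two scalar players,
who belong to the same sets $\cI_k$. Then $S+z\Omega$ becomes a real matrix
$\diag\{S,S\}+\Omega'$ of order at most $N/2$, with
$\|\Omega'\|\le\theta^2\zeta$, and the spectral radius of $\Phi$ is unchanged.
Append an identity block to reach order $N$, and call its players
\textit{idle}. Multiply the matrix by $\eps/(1-2\theta)$, which does not affect
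any $\Pi_\cI$, and call the result $\hat A$. The game
\[
J_i(x)=\tfrac12\hat A_{ii}x_i^2+\textstyle\sum_{j\ne i}\hat A_{ij}x_ix_j
\]
has $F(x)=\hat Ax$. It satisfies Assumption~\ref{A2} with
$\delta\le\eps\zeta\le\eps e^{-cN}$, and $\rho(\Phi(\hat A))>1$.

\textbf{Step iii):} we let one player move at a time. Every principal
submatrix of $\hat A$ has a positive definite symmetric part, so
$e^{-\tau E_\cI\hat A}\to\Pi_\cI(\hat A)$ as $\tau\to\infty$. By the Lie
product formula, $e^{-\tau E_\cI\hat A}$ is the limit of
$(\prod_{i\in\cI}e^{-\tau E_i\hat A/k})^k$ as $k\to\infty$. The spectral radius
is continuous. Hence there are non-idle players $i_1,\dots,i_l$ and times
$\tau_1,\dots,\tau_l>0$ with
\begin{equation}\label{word}
\rho\big(e^{-\tau_lE_{i_l}\hat A}\cdots e^{-\tau_1E_{i_1}\hat A}\big)>1.
\end{equation}
This product is the identity on the idle block. Append a factor
$e^{-TE_i\hat A}$ for each idle player $i$, where
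$T\ge\max\{\sum_k\tau_k,\ (l+N+1)T_f\}$. These factors act only on the idle
block, so (\ref{word}) persists.

\textbf{Step iv):} we define the attack. For each factor $e^{-\tau E_i\hat A}$
in turn, jam all incoming links of player $i$ for the time $\tau$. Then pause
for a time $\tau_0>0$, and repeat. A period lasts at least $NT/2$, contains at
most $l+N+1$ changes, and jams each link for at most the time $T$. This proves
(1) and (2).

While player $i$ is jammed, it receives nothing but still reaches every other
player. The vector $\pi$ of the surviving graph is then the $i$th unit vector,
so $\diag(\pi)=E_i$. By Lemma~\ref{L2}, the transition matrix over one period
tends to $(1_N\pi_1^T)\otimes\Psi$ as $\kappa\to\infty$, where $\pi_1$ belongs
to the first phase. Here $\Psi$ is the product from Step iii), multiplied by
$e^{-\tau_0\diag(\pi_0)\hat A}$, where $\pi_0$ belongs to the intact graph.
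Choose $\tau_0$ so small that $\rho(\Psi)>1$. The transition matrix then has
spectral radius above one for all large $\kappa$, which proves (3).
\end{IEEEproof}

Theorems~\ref{T1} and \ref{T2} answer Problem~\ref{P1}. For $N\ge N_1$,
\[
\frac{\eps}{15}(1+\chi)^{-N/2}\le\delta_N^*\le\eps e^{-cN}.
\]

\begin{remark}
Theorem~\ref{T2} concerns algorithm (\ref{alg}) only. It is consistent with
\cite{FengHu}, because some link is jammed at nearly all times. By
(\ref{grow}), the divergence is necessarily slow. The stage in
Proposition~\ref{Pr2} uses $\log M$ of order $\theta^{-4}\log(1/\theta)$, so
our $c$ is extremely small and our $N_1$ is far beyond the reach of simulation.
\end{remark}

\subsection{Consequences for Exact Potential Games}
With $\delta=0$, the same effect appears as sensitivity to errors.

\begin{corollary}\label{C1}
Let Assumptions~\ref{A1} and \ref{A2} hold with $\delta=0$. Add to each
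$\nabla_iJ_i$ in (\ref{alg}) a measurable error $d_i(t)$ of norm at most
$\bar d>0$.

(1). Under every attack, solutions that start close enough to the NE satisfy
$\max_i\|\bx^i(t)\|\le12(1+\chi)^{N/2}\bar d/\eps$ for all $t$.

(2). For $\chi>1$ and $N\ge N_1$, there are a quadratic potential game with
scalar actions, and an attack and gains as in Theorem~\ref{T2}, such that
suitable errors drive solutions starting arbitrarily close to the NE to
$\max_i\|\bx^i\|=e^{cN}\bar d/\eps$.
\end{corollary}

\begin{IEEEproof}
Let $a^2=2\bar d^2/(\eps\eta^2)$ and $h(0)\le a^2$. After rescaling by $a$, the
errors are bounded by $\eta\sqrt{\eps/2}$. Step i) of Theorem~\ref{T1} then
gives $h\le5a^2/4$. Hence $\|\bx^i\|\le\sqrt5\,\bar d/(\eps\eta)$, which proves
(1). For (2), take the potential $f$ of the game in Theorem~\ref{T2} and a
small multiple of its growing solution. Set $d_i=\cR_iG(\bx^i)$. These errors
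have norm at most $\bar d$ until the stated distance is reached.
\end{IEEEproof}

The last result does not involve the network. A best response of player $i$
minimizes $f$ over $x_i$. A \textit{round} is any finite sequence of best
responses in which every player appears at least once.

\begin{theorem}\label{T3}
Let Assumption~\ref{A2} hold with $\delta=0$.

(1). Every round multiplies $f$ by at most $1-\frac16(1+\chi)^{-N}$.

(2). For $\chi>1$ and $N\ge N_1$, there are a quadratic potential game with
scalar actions, a round, and a profile $x^0\ne0$ such that, for all $k$, the
potential after $k$ repetitions of the round is at least
$(1-e^{-cN})^kf(x^0)$.
\end{theorem}

\begin{IEEEproof}
(1). Let the round start at $x^0$ and decrease $f$ by $D$. Let $\cI_k$ consist
of the first $k$ distinct players to appear, and set
$g_k=f(x^0)-f_{\cI_k}(x^0)$. Let $x$ be the profile just before the first move
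of the next new player $i$. It differs from $x^0$ only on $\cI_k$, and
$f(x)\le f(x^0)$. That move decreases $f$ by at most $D$, so
$\|\nabla_if(x)\|^2\le2\iota D$. Lemma~\ref{L1} gives
$g_{k+1}-g_k\le\chi(\sqrt{g_k}+\sqrt D)^2$, and hence
\[
\sqrt{g_{k+1}}\le\sqrt{1+\chi}\,\sqrt{g_k}+\sqrt{\chi D}.
\]
Since $g_0=0$ and $\chi/(\sqrt{1+\chi}-1)^2<6$, we obtain
$f(x^0)=g_N\le6(1+\chi)^ND$.

(2). Restrict the cycle in (\ref{size}) to $[0,1/4]$. Lemma~\ref{L3} gives a
symmetric $S$ with $r=Sx+b$ there. Delete the indices that do not move on this
interval, adjusting $b$. Put $\xi=x+S^{-1}b$ and
$\phi(t)=\frac12\|\xi(t)\|_S^2$. Since $r_i\dot x_i\le0$ for all pairs and all
times, (\ref{area}) gives
\[
0\le\phi(0)-\phi(\tfrac14)=-\textstyle\int_0^{1/4}r^T\dot x\,dt
\le-\ar(W)=2\zeta.
\]
Integrating $\theta^2\sum_i[x_i]\succeq U$ over $[0,1/4]^2$ yields
$\theta^2\|\xi(\frac14)-\xi(0)\|^2\ge2$. On the other hand,
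$\|\xi(\frac14)-\xi(0)\|^2\le8\phi(0)/(1-2\theta)$. Thus $\phi(0)\ge2$ and
$\phi(\frac14)\ge(1-\zeta)\phi(0)$.

As in Theorem~\ref{T2}, $\xi(\frac14)$ is obtained from $\xi(0)$ by a product
of projections $\Pi_\cI(S)$ whose index sets cover all indices. Each of them
is the limit of repeated Gauss--Seidel sweeps over $\cI$. Hence some round has
a matrix $\Psi$ with $\|\Psi\|_S^2\ge1-2\zeta$. Best responses are
self-adjoint for the inner product defined by $S$, so the reversed round has
the adjoint matrix $\Psi^*$. The round followed by its reverse has the matrix
$\Psi^*\Psi$, with the eigenvalue $\|\Psi\|_S^2$. Starting from a
corresponding eigenvector, each repetition multiplies the potential by at
least $(1-2\zeta)^2\ge1-e^{-cN}$. Finally, add idle players who start at zero,
append their best responses to the round, and multiply all costs by
$\eps/(1-2\theta)$.
\end{IEEEproof}

\begin{remark}
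In matrix terms, Gauss--Seidel on a symmetric positive definite system with
condition number at most $1.01$ can need $e^{\Omega(N)}$ rounds to halve the
error, against $O(\log^2N)$ in cyclic order \cite{Oswald}. Our rounds are very
long. Additional exact best responses, none of which increases the potential,
can thus cancel nearly all the progress of a sweep.
\end{remark}

\section{Conclusion}
In smooth, strongly convex potential games on strongly connected digraphs,
consensus-based NE seeking withstands DoS attacks of any frequency and any
duration ratio below one. At every fixed condition number above one, the
worst-case asymmetry that preserves this guarantee is $e^{-\Theta(N)}$. The
worst-case error amplification and the worst-case number of best-response
rounds in exact potential games are $e^{\Theta(N)}$. The exact exponents
remain open, as does the size of the margin in structured classes such as
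aggregative games.

\end{document}
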